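\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\CI}{CI}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Admissible Variations in Model-Preserving Sensitivity Analysis:\\ A Converse to the Schur Product Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

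\begin{document}
\maketitle

\begin{abstract}
A sensitivity analysis of a Gaussian conditional independence model changes some covariances and adjusts the others so that the independences remain true. The adjusted matrix must also be positive definite, and G\"orgen and Leonelli asked for an algebraic theory of this requirement. Here we determine which sets of admissible variations can occur. A model whose conditioning sets have at most one element is closed under Schur products, and we prove that this is its only special property. A non-empty open set of correlation matrices that stays away from perfect correlation is the admissible set of such a model if and only if it is semialgebraic over the rationals, is invariant under sign changes, and absorbs Schur products with its closure. For a single correlation we obtain a classification without side conditions. With conditioning sets of size two even this restriction disappears: every sign-invariant rational semialgebraic set containing the identity occurs. The main tool is a converse to the Schur product theorem, which represents semialgebraic semigroups exactly by matrix inequalities with monomial entries.
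\end{abstract}

\section{Introduction}

Before a fitted or elicited model is put to use, one should ask how its conclusions react to changes in its inputs. These inputs can seldom be changed one at a time, because the assumptions of the model tie them together. A \emph{sensitivity analysis} therefore combines a \emph{variation} of the parameters of interest with a \emph{covariation} of the others that restores the assumptions. The first thing to know about a variation is whether any covariation exists.

In a discrete Bayesian network the answer is always yes. A conditional probability can be moved to any value between zero and one, and the literature concentrates on the best way to covary the rest \citep{Chan2002,Leonelli2017}. Gaussian models are different. The classical methods add a perturbation to the covariance matrix \citep{Gomez2013}, which usually destroys the conditional independences. \citet{Gorgen2020} proposed to take a Schur, or entrywise, product instead, and gave multipliers that preserve the equations of a general Gaussian conditional independence model. \citet{Leonelli2026} has since characterized the multipliers that preserve one statement or a decomposable model.

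Preserving the equations is not enough, since the result also has to be a covariance matrix. G\"orgen and Leonelli assume this, observe that it fails in their examples, and close by asking for an algebraic theory of positivity for Schur products that could identify the allowed variations. One general law is classical: by the Schur product theorem, a product of positive semidefinite matrices is positive semidefinite. What has been missing is a description of the sets of allowed variations, and hence of any further laws that they obey.

We give such a description. It depends on the size of the conditioning sets. If these have at most one element, the equations of the model are multiplicative and the allowed variations form a semigroup. Our main result is that, subject to two regularity conditions which are not needed for a single correlation, every semigroup with the obvious necessary properties occurs. So the Schur product theorem is the only general law. If conditioning sets of size two are permitted, there is no law at all beyond invariance under rescaling and the admissibility of complete independence.

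The closest earlier work is that of \citet{Boege2021}, who encodes the solvability of polynomial systems by Gaussian independence \emph{and dependence} statements; see also \citet{Boege2022}. We borrow his idea of storing numbers as ratios of covariances. Our models contain no dependence statements, and we prescribe their margins exactly. More importantly, a statement with one conditioning variable cannot express a sum, so in our main result addition has to be extracted from positive definiteness. For this we prove a finite, multiplicative relative of the theorems of \citet{Schoenberg1942} and \citet{FitzGerald1977} on entrywise positivity preservers.

\section{Gaussian Conditional Independence and Semialgebraic Sets}

We first fix the class of models and then recall the real algebraic geometry that we use.

\subsection{Gaussian Conditional Independence Models}

Let $Y=(Y_i)_{i\in[m]}$ be a Gaussian vector with positive definite covariance matrix $\Sigma=(\sigma_{ij})$. A statement $A\ind B\mid C$ holds if and only if $i\ind j\mid C$ for all $i\in A$ and $j\in B$, and the latter means that
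\[
\sigma_{ij}=\Sigma_{i,C}\Sigma_{C,C}^{-1}\Sigma_{C,j}
\]
\citep[Section 3.1]{Drton2009}. These conditions are unaffected by rescaling the variables, so we take all variances equal to one. Write $\C_m$ for the set of positive definite $m\times m$ correlation matrices. We identify it with an open subset of $\R^{m(m-1)/2}$, and closures are taken in that space. We write $\|\Sigma\|=\max_{i\neq j}|\sigma_{ij}|$ and denote the Schur product by $\circ$. A \emph{sign change} of $\Sigma$ is a matrix $D\Sigma D$ with $D$ diagonal and $D^2=I$.

For a list $\CI$ of statements, the \emph{model} $\A_{\CI}\subseteq\C_m$ is the set of matrices that satisfy all of them. It has \emph{order} $k$ if every conditioning set in the list has at most $k$ elements. A model of order one is thus cut out of $\C_m$ by equations of the two forms
\begin{equation}\label{eq:one}
\sigma_{ij}=0\qquad\text{and}\qquad\sigma_{ij}=\sigma_{ik}\sigma_{kj}.
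\end{equation}

\begin{example}\label{ex:five}
Let $m=5$. For all distinct $p,q\in\{3,4,5\}$ impose $1\ind2\mid p$, $p\ind q\mid1$ and $p\ind q\mid2$. Suppose that $\rho=\sigma_{12}\neq0$. After a sign change, $\rho$ and all $\sigma_{1p}$ are positive. Then $\sigma_{2p}=\rho/\sigma_{1p}$, and comparing the two expressions for $\sigma_{pq}$ gives $\sigma_{1p}\sigma_{1q}=\rho$. Hence $\sigma_{1p}=\sigma_{2p}=\sqrt\rho$ and $\sigma_{pq}=\rho$.
\end{example}

\subsection{Semialgebraic Sets}

A set is \emph{$\Q$-semialgebraic} if it is a finite Boolean combination of polynomial inequalities with rational coefficients. On the real line these are the finite unions of algebraic points and of intervals with algebraic or infinite endpoints. The following facts are in \citet[Section 5.2, Theorem 2.7.2 and Corollary 2.6.7]{Bochnak1998}.

\begin{lemma}\label{lem:rag}
\begin{enumerate}
\item[(a)] (Tarski--Seidenberg) A set defined by a first-order formula in polynomial inequalities with rational coefficients is $\Q$-semialgebraic. This applies in particular to projections and closures.
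\item[(b)] (Finiteness) A closed $\Q$-semialgebraic set has the form $\bigcup_i\bigcap_j\{g_{ij}\geq0\}$ for finitely many polynomials $g_{ij}$ with real algebraic coefficients.
\item[(c)] (\L ojasiewicz) If $f,g$ are polynomials and $g$ vanishes at every zero of $f$ in a compact semialgebraic set $C$, then $|g|^{L}\leq\kappa|f|$ on $C$ for some integer $L\geq1$ and some $\kappa>0$.
\end{enumerate}
\end{lemma}

\section{Admissible Variations}

\subsection{Prescribed Covariation Schemes}

The existing methods fix a covariation in advance. For an additive perturbation $\Sigma+tD$ the allowed values of $t$ form an interval, and \citet{Gomez2013} use interval matrices to find allowed ranges for several entries. The one-way schemes of \citet{Gorgen2020} multiply a fixed set of entries by $\delta$, so the allowed values of $\delta$ again form an interval. Such a range describes the scheme and not the model. When one scheme fails, another may well succeed.

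\subsection{The Admissible Set of a Model}

We therefore allow every covariation. Suppose that the user prescribes new variances and covariances for $Y_1,\dots,Y_n$, where $2\leq n\leq m$, and that all other entries may covary. By scale invariance, only the new correlations decide whether this can be done within the model.

\begin{definition}
A matrix $R\in\C_n$ is \emph{admissible} for the model $\A_{\CI}$ if $R=\Sigma_{[n],[n]}$ for some $\Sigma\in\A_{\CI}$. These matrices form the \emph{admissible set} of the model. For $n=2$ we regard it as a subset of $(-1,1)$.
\end{definition}

Equivalently, the admissible set is the marginal model obtained by treating $Y_{n+1},\dots,Y_m$ as hidden.

\begin{example}[Example \ref{ex:five} continued]\label{ex:five2}
The matrix found above has the triple eigenvalue $1-\rho$. Its other two eigenvalues are those of
\[
\begin{pmatrix}1+\rho&\sqrt{6\rho}\\ \sqrt{6\rho}&1+2\rho\end{pmatrix},
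\]
which has determinant $(1-\rho)(1-2\rho)$. So the admissible set is $(-1/2,1/2)$, although the equations can be solved for every $\rho$. There is also an isolated positive semidefinite solution at $\rho=1$. Our main construction is built on isolated solutions of this kind.
\end{example}

\begin{proposition}\label{prop:nec}
Every admissible set $S$ is $\Q$-semialgebraic, is invariant under sign changes and contains $I$. If the model has order one, then moreover
\begin{equation}\label{eq:law}
\overline S\circ S\subseteq S.
\end{equation}
\end{proposition}

The first claim follows from Lemma~\ref{lem:rag}(a), because every model is sign-invariant and contains the identity. For the second, compactness shows that each element of $\overline S$ is the leading block of some $\Delta\in\overline{\A_{\CI}}$. This matrix is positive semidefinite, has unit diagonal and satisfies the equations (\ref{eq:one}) of the model. For $\Sigma\in\A_{\CI}$ the product $\Delta\circ\Sigma$ then satisfies them too. It is positive definite because, by the Schur product theorem, $\Sigma\succeq\lambda I$ implies $\Delta\circ\Sigma\succeq\lambda I$.

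Order one is the natural setting for the multiplicative method. If two members of such a model have the same zero pattern, then their entrywise quotient, with $0/0=0$, satisfies (\ref{eq:one}). So every perturbation within the model that keeps the zero pattern comes from a multiplier that preserves all the equations, and positive definiteness is the only issue left.

\section{One-Way Admissible Variations}

We begin with a user who varies one covariance and holds the two corresponding variances fixed. In this case the admissible sets can be listed completely, for every order.

\begin{theorem}\label{thm:oneway}
Let $S\subseteq(-1,1)$ be $\Q$-semialgebraic, with $0\in S$ and $S=-S$.
\begin{enumerate}
\item[(a)] $S$ is the admissible set of a model of order zero if and only if it is $\{0\}$ or $(-1,1)$.
\item[(b)] $S$ is the admissible set of a model of order one if and only if it is $\{0\}$, or is open and closed under multiplication.
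\item[(c)] $S$ is always the admissible set of a model of order two.
\end{enumerate}
No other subset of $(-1,1)$ is the admissible set of any model.
\end{theorem}

This theorem and the remaining results are proved in the appendix.

The admissible values of a correlation therefore need not form an interval. In order one the gaps are caused by positive definiteness alone, since the signed powers $\sgn(\sigma_{ij})|\sigma_{ij}|^t$ of a solution of (\ref{eq:one}) are solutions for every $t>0$.

\section{Multi-Way Admissible Variations}

We now let all correlations among $n$ variables vary together. The following is our main result.

\begin{theorem}\label{thm:main}
Let $S\subseteq\C_n$ be a non-empty open set with $\sup_{R\in S}\|R\|<1$. Then $S$ is the admissible set of a model of order one if and only if $S$ is $\Q$-semialgebraic, is invariant under sign changes, and satisfies $\overline S\circ S\subseteq S$.
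\end{theorem}

The representation is exact, boundary included, and the model consists only of statements $i\ind j$ and $i\ind j\mid k$. One consequence is a complete answer to the question of which variations are guaranteed to be admissible once some others are known to be.

\begin{corollary}\label{cor:complete}
Let $\mathcal K\subseteq\C_n$ be non-empty and compact, and let $R\in\C_n$ with $R\neq I$. The following are equivalent.
\begin{enumerate}
\item[(a)] $R$ is admissible for every model of order one for which all members of $\mathcal K$ are admissible.
\item[(b)] $R$ is a sign change of a Schur product of finitely many members of $\mathcal K$, with repetitions allowed.
\end{enumerate}
\end{corollary}

For instance, averaging two admissible matrices, or shrinking one towards the identity, is not safe in general. With a second conditioning variable, taking Schur products is not safe either.

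\begin{theorem}\label{thm:two}
A set $S\subseteq\C_n$ is the admissible set of some model if and only if it is $\Q$-semialgebraic, is invariant under sign changes and contains $I$. The model can always be chosen of order two.
\end{theorem}

\begin{corollary}\label{cor:hard}
Given a list of statements of order two, deciding whether some non-zero value of $\sigma_{12}$ is admissible is complete for the existential theory of the reals.
\end{corollary}

The complementary problem asks whether the list implies the single statement $1\ind2$. \citet{Boege2021} proved the corresponding hardness result for implications whose conclusion is a disjunction of statements.

\section{Positive Definiteness of Schur Products}

Theorem~\ref{thm:main} rests on two results about matrices, followed by a translation into conditional independence statements.

\subsection{Multiplicative Positivity Preservers}

Let $V=\{z\in\R^d:h(z)=0\}$ with $h\in\Z[z_1,\dots,z_d]$. Let $\PP_N$ be the finite set of polynomials in $\Z[z_1,\dots,z_d]$ whose degree and coefficients are at most $N$ in absolute value.

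\begin{definition}
A \emph{test matrix} is a symmetric matrix of size at most $N$ with entries in $\PP_N$ which, at every point of $V$, is positive semidefinite with positive diagonal. A map $F:\PP_N\to\R$ is a \emph{preserver} if
\begin{itemize}
\item $F(1)=1$, and $F(fg)=F(f)F(g)$ whenever $f,g,fg\in\PP_N$;
\item applying $F$ to the entries of any test matrix gives a positive semidefinite matrix.
\end{itemize}
\end{definition}

No additivity is assumed. For $\omega_1,\dots,\omega_k\in V$ the map $F(f)=f(\omega_1)\cdots f(\omega_k)$ is a preserver by the Schur product theorem, and $F(2)=2^k$ counts its factors. Finitely many tests suffice to recognize such products.

\begin{proposition}\label{prop:pres}
For every $V$ and every $K\geq1$ there is $N\geq2$ with the following property. If $F:\PP_N\to\R$ is a preserver with $F(2)\leq2^K$, then there are $k\in\{0,\dots,K\}$ and $\omega_1,\dots,\omega_k\in V$ with
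\[
(F(z_1),\dots,F(z_d))=\omega_1\circ\cdots\circ\omega_k .
\]
The empty product is the vector of ones.
\end{proposition}

\begin{example}[Example \ref{ex:five2} continued]
Put $X=1/\rho$. Up to scaling, the matrix of our example is $(X^{\dim W\cap W'})$, where $W$ and $W'$ run over the five subspaces of $\mathbb F_2^2$. It is positive semidefinite exactly for $X=1$ and $X\geq2$. With $\mathbb F_2^{K+1}$ in place of $\mathbb F_2^2$ the allowed values are $1,2,\dots,2^{K-1}$ and $X\geq2^K$. This forces $F(2)$ to be a power of two. Related discrete sets of parameters are known for kernels on distance-regular graphs \citep{Voit2022}.
\end{example}

\subsection{A Converse to the Schur Product Theorem}

\begin{definition}
A \emph{Schur system} in real unknowns $y$ consists of finitely many equations between monomials in $y$ and a symmetric matrix $M(y)$ whose entries are monomials or zero. All monomials have coefficient one. A \emph{solution} is a vector $y$ that satisfies the equations and makes $M(y)$ positive definite. A set of solutions is \emph{tame} if it is bounded and the diagonal entries of $M$ are bounded away from zero on it.
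\end{definition}

Since $M(y\circ y')=M(y)\circ M(y')$, the solutions are closed under $\circ$, and so is each of their coordinate projections.

\begin{theorem}\label{thm:converse}
Let $0<\theta<1$ and let $S\subseteq[-\theta,\theta]^\nu$ be a non-empty open $\Q$-semialgebraic subset of $\R^\nu$ with $\overline S\circ S\subseteq S$. Then $S$ is a coordinate projection of the solution set of a Schur system. Moreover, some tame set of solutions already projects onto $S$.
\end{theorem}

This should be compared with the additive case. Projections of sets defined by linear matrix inequalities are convex. \citet{Helton2009} conjectured that every convex semialgebraic set arises in this way, and \citet{Scheiderer2018} disproved it. Theorem~\ref{thm:converse} is a multiplicative counterpart of that conjecture.

The proof encodes a compact set lying over $\overline S$ by preservers. These are boundary solutions, so the test matrices have to be relaxed until they are positive definite. One further monomial matrix keeps the relaxation so small that no point outside $S$ is gained.

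\subsection{From Schur Systems to Conditional Independence}

An \emph{extended} Schur system may also contain equations $y_\alpha+y_\beta=y_\gamma$.

\begin{proposition}\label{prop:compile}
Consider an extended Schur system with solution set $\Y$, in which the leading $n\times n$ block $R(y)$ of $M(y)$ has unit diagonal. Let $S$ consist of $I$ and all sign changes of the matrices $R(y)$ with $y\in\Y$.
\begin{enumerate}
\item[(a)] $S$ is the admissible set of a model of order two.
\item[(b)] Suppose that there are no additive equations, that $\sup_{R\in S}\|R\|<1$, and that $R(\Y_0)=R(\Y)$ for a tame set $\Y_0\subseteq\Y$. Then $S$ is the admissible set of a model of order one.
\end{enumerate}
\end{proposition}

Independence statements are satisfied trivially when the auxiliary variables are independent of everything else. The construction therefore includes a switch, which forces these variables to take part as soon as one correlation of interest is non-zero.

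\section{Illustrations}

\subsection{A Single Correlation}

The set $\{|\rho|<0.36\}\cup\{0.5<|\rho|<0.6\}$ is open and closed under multiplication. So there is a model of order one in which a correlation of $0.55$ can be lowered to $0.3$ but not to $0.4$, whatever is done to the other entries. In another such model every value in $(-0.3,0.3)$ is admissible except $\pm0.2$. On the other hand, no model of order one admits $0.5$ and forbids $0.25$. In order two the admissible set can be $\{0,\pm0.5\}$.

\subsection{Several Correlations}

For a rational $\gamma\in(0,1)$ let $S=\{R\in\C_n:\det R>\gamma\}$, which is a Kullback--Leibler ball around independence. Here $\|R\|^2\leq1-\gamma$. Oppenheim's inequality $\det(\Delta\circ R)\geq\det R$, valid for positive semidefinite $\Delta$ with unit diagonal \citep[Section 7.8]{Horn2013}, gives (\ref{eq:law}). This ball is therefore exactly the margin of a model of order one.

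Next let $a\in(0,1)$ be rational, and let $U\subseteq\C_n$ be any open $\Q$-semialgebraic set on which all correlations lie in $(a^2,a)$. The union of the sign changes of $U$ and the set $\{R\in\C_n:\|R\|<a^2\}$ satisfies (\ref{eq:law}), and $U$ is a union of its connected components. So, up to an affine map, every bounded open $\Q$-semialgebraic subset of $\R^{n(n-1)/2}$ is a union of components of an admissible set in order one.

\section{Discussion}

We have determined what can be said in general about the variations that a Gaussian conditional independence model allows. In order one, where multiplicative covariation captures the equations, the Schur product theorem gives every general rule for deducing that a variation is admissible. In order two no such rule remains beyond the trivial ones. In particular, a search that moves a parameter until positive definiteness first fails can miss admissible values.

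The results have limits. Our models of order one are very large, and we have not tried to bound their size. The models are not graphical: a Bayesian network or an undirected model has a connected parameter space and hence a connected admissible set. We have also considered only positive definite matrices. Finally, for $n\geq3$ Theorem~\ref{thm:main} does not cover sets that fail to be open or that approach perfect correlation. We do not know whether the second of these hypotheses can be removed.

\appendix
\section{Proofs}

We twice use a factorization due to \citet{Wilf1968} and \citet{Lindstrom1969}. On a finite lattice let $\varphi(a)=\sum_{b\leq a}\mu(b)$, and let $\zeta_{ba}$ be $1$ if $b\leq a$ and $0$ otherwise. Then $\zeta$ is invertible and
\begin{equation}\label{eq:lattice}
\bigl(\varphi(a\wedge a')\bigr)_{a,a'}=\zeta^\top\diag(\mu)\,\zeta .
\end{equation}

\subsection{Proof of Proposition \ref{prop:pres}}

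Fix an integer $E\geq\max\{K+K^d,\,dK,\,2\deg h\}$, and let $A_e$ be the space of real polynomials in $z$ of degree at most $e$. Let $B$ be the box of integer polynomials in $A_{2E}$ with coefficients at most $N_1$ in absolute value. We take $N_1$ so large that $B$ contains $2$, the $z_j$, and all polynomials to which $F$ is applied in Steps 3 and 4. We then take $N$ so large that $B\subseteq\PP_N$ and all matrices tested below meet the bounds in the definition of a test matrix. These are finitely many requirements, and none of them depends on $F$. Put $X=F(2)$.

\medskip\noindent\emph{Step 1: $X$ is a power of two.}
Let $G=\mathbb F_2^{K+1}$. For a subspace $W\leq G$ let $u_W\in\R^G$ be its indicator vector. The Gram matrix of these vectors has entries $2^{\dim W\cap W'}$. Applying $F$ shows that $H=(X^{\dim W\cap W'})$ is positive semidefinite. We have
\[
X^{\dim W}=\sum_{U\leq W}\mu(U),\qquad\mu(U)=\prod_{0\leq j<\dim U}(X-2^j).
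\]
Indeed, for $X=2^k$ this counts the $k$-tuples in $W$ according to their span, so it is an identity of polynomials in $X$. By (\ref{eq:lattice}), every $\mu(U)$ is non-negative. Let $k\in\{0,\dots,K\}$ be least with $X\leq2^k$. Taking $\dim U=k+1$ gives $X=2^k$. In particular $\mu(G)=0$.

\medskip\noindent\emph{Step 2: $F$ is a polynomial on $B$.}
Define $c$ by $\sum_{W\geq U}c_W=1$ for $U=G$ and $\sum_{W\geq U}c_W=0$ for all other subspaces $U$. By (\ref{eq:lattice}), $c^\top Hc=\mu(G)=0$.

Let $f_0\in B$, and let $f_1,\dots,f_{K+1}$ be monomials, not necessarily distinct, such that $f_J=f_0+\sum_{j\in J}f_j$ lies in $B$ for all $J\subseteq[K+1]$. Let $e_1,\dots,e_{K+1}$ be a basis of $G$. Let $w$ be the vector indexed by $G$ with $w_0=f_0$, $w_{e_j}=f_j$ and all other entries zero. The Gram matrix of the $u_W$ and $w$, with $1$ added to its last diagonal entry, is a test matrix. Its image under $F$ is positive semidefinite and has $H$ as its leading block. Since $c^\top Hc=0$, the vector $(c,0)$ lies in the kernel of this image, so
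\[
\sum_Wc_W\,F(\langle u_W,w\rangle)=0 .
\]
Here $\langle u_W,w\rangle=f_J$ with $J=\{j:e_j\in W\}$. Define numbers $a_J$ by $F(f_J)=\sum_{J'\subseteq J}a_{J'}$. The last sum is then
\[
\sum_Ja_J\sum_{W\geq\operatorname{span}(e_j:\,j\in J)}c_W=a_{[K+1]} .
\]
By M\"obius inversion, $a_{[K+1]}$ is the finite difference of $F$ at $f_0$ with steps $f_1,\dots,f_{K+1}$. Thus all differences of order $K+1$ in the coordinate directions vanish on the box $B$, and hence so do those of higher order. By Newton's interpolation formula, $F$ agrees on $B$ with a real polynomial function $\Psi$ on $A_{2E}$ of total degree at most $K$.

\medskip\noindent\emph{Step 3: $\Psi$ behaves like a determinant.}
Let $e+e'\leq2E$. For $f\in A_e$ and $g\in A_{e'}$, the expression $\Psi(fg)-\Psi(f)\Psi(g)$ has degree at most $K$ in each coefficient of $f$ and $g$. It vanishes when all these coefficients lie in $\{0,\dots,K\}$, because $F$ is multiplicative. So it vanishes identically, also for complex coefficients. In particular $\Psi(2f)=2^k\Psi(f)$, so $\Psi$ is homogeneous of degree $k$. If $k=0$, then $\Psi=1$ and we are done. Assume $k\geq1$.

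The rest of the proof is a truncated real version of the description of symmetric products by multiplicative polynomial maps and their traces \citep[compare][]{Buchstaber2002}. Let $T(f)$ be the coefficient of $t$ in $\Psi(1+tf)$. This is a linear functional on $A_{2E}$ with $T(1)=k$. For a real linear form $\ell$, the polynomial $\Psi(t-\ell)$ in $t$ is real and monic of degree $k$. Call its complex roots $\lambda_1,\dots,\lambda_k$ the roots of $\ell$. Let $u$ be a univariate polynomial of degree at most $2E$. Splitting $u$ into linear factors gives the first of the identities
\begin{equation}\label{eq:trace}
\Psi(u(\ell))=\prod_{i=1}^ku(\lambda_i),\qquad T(u(\ell))=\sum_{i=1}^ku(\lambda_i),
\end{equation}
and the second follows by applying the first to $1+tu$.

\medskip\noindent\emph{Step 4: $T$ is positive.}
Let $P$ be either the $1\times1$ matrix $(-h^2)$, or the matrix $(g_ag_b)$ where $g_a$ runs over the monomials in $A_E$. In both cases $P$ is positive semidefinite on $V$. Hence the matrix with entries $1+ss'P_{ab}$, indexed by pairs $(s,a)$ and $(s',b)$ with $s,s'\in\{0,\dots,K\}$, is a test matrix. By Vandermonde's determinant there are weights $\gamma_s$ such that $\sum_s\gamma_ss^j$ is $1$ for $j=1$ and $0$ for the other $j\in\{0,\dots,K\}$. Then
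\[
\sum_{s,s'}\gamma_s\gamma_{s'}F(1+ss'P_{ab})=T(P_{ab}),
\]
so the matrix $(T(P_{ab}))$ is positive semidefinite. Therefore $T(f^2)\geq0$ for all $f\in A_E$, and $T(h^2)=0$.

As in Hermite's criterion, it follows that the roots of every $\ell$ are real. For suppose that $\lambda$ is a non-real root. Interpolation gives a real polynomial $u$ of degree less than $k$ which takes the values $\pm\sqrt{-1}$ at $\lambda$ and $\bar\lambda$ and vanishes at the other roots. Then (\ref{eq:trace}) gives $T(u(\ell)^2)<0$, a contradiction.

\medskip\noindent\emph{Step 5: $T$ is a sum of $k$ evaluations.}
Let $\Lambda_j\subset\R$ be the set of roots of $z_j$, and put $v_j=\prod_{\lambda\in\Lambda_j}(z_j-\lambda)$. By (\ref{eq:trace}), $T(v_j^2)=0$. The Cauchy--Schwarz inequality then gives $T(v_jg)=0$ for all $g\in A_E$. Let $\Omega=\Lambda_1\times\dots\times\Lambda_d$, and let $L_\omega\in A_E$, for $\omega\in\Omega$, be the Lagrange polynomials of this grid. Dividing $f\in A_E$ by the $v_j$ gives
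\[
f=\sum_jv_jg_j+\sum_{\omega\in\Omega}f(\omega)L_\omega\qquad\text{with }g_j\in A_E .
\]
Hence $T(f)=\sum_\omega m_\omega f(\omega)$ on $A_E$, where $m_\omega=T(L_\omega)$.

Choose a linear form $\ell$ that is injective on $\Omega$, with roots $\lambda_i$. By (\ref{eq:trace}), the signed measures $\sum_i\delta_{\lambda_i}$ and $\sum_\omega m_\omega\delta_{\ell(\omega)}$ have the same moments up to order $E$. Together they have at most $K+K^d\leq E$ atoms, so they are equal. The $m_\omega$ are therefore non-negative integers with sum $k$, and
\[
T(f)=f(\omega_1)+\dots+f(\omega_k)\qquad(f\in A_E)
\]
for some $\omega_1,\dots,\omega_k\in\R^d$. These points lie in $V$ because $T(h^2)=0$. Finally, the roots of $z_j$ and the $j$th coordinates of the $\omega_i$ have the same first $k$ power sums, and thus the same product. By (\ref{eq:trace}) this product is $\Psi(z_j)=F(z_j)$. \qed

\subsection{Proof of Theorem \ref{thm:converse}}

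The powers of a point of $S$ tend to $0$. So $0\in\overline S$, hence $0\in S$, and $(-\varepsilon,\varepsilon)^\nu\subseteq S$ for some $\varepsilon>0$.

\medskip\noindent\emph{A compact algebraic set.}
The set
\[
Z=\bigl\{(x,r):x\in\overline S,\ \tfrac12\leq r\leq1,\ 1-r\leq\operatorname{dist}(x,\R^\nu\setminus S)\bigr\}
\]
is compact and $\Q$-semialgebraic. A point of $Z$ with $r<1$ has $x\in S$. Since $\overline S\circ S\subseteq S$, we obtain:
\begin{equation}\label{eq:key}
\text{if $(x,r)$ is a product of $k\geq0$ points of $Z$ and $x\notin S$, then $r=1$.}
\end{equation}

Write $Z=\bigcup_i\bigcap_j\{g_{ij}\geq0\}$ by Lemma~\ref{lem:rag}(b), with $j$ running over the same range for all $i$. Then $Z$ is the projection of the compact set $\prod_i\sum_j(g_{ij}-w_j^2)^2=0$, where the $w_j$ are new variables. Replace each irrational coefficient by a new variable $t$. Constrain $t$ by the minimal polynomial of that coefficient and by an equation $(t-a)(a'-t)=w^2$, where $[a,a']$ is a rational isolating interval and $w$ is a new variable. Summing squares and clearing denominators, we get a compact set $V=\{h=0\}\subseteq\R^d$ with $h\in\Z[z]$ whose projection to the first $\nu+1$ coordinates is $Z$.

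\medskip\noindent\emph{The system.}
Choose positive integers $b$ and $K$ with $2\theta^{2b}<1$ and $2^{-K}\leq\varepsilon^{2b}$. Take $N$ from Proposition~\ref{prop:pres}, and a positive integer $c$ with $|f|<2^c$ on $V$ for all $f\in\PP_N$. The unknowns are $y_f$ for $f\in\PP_N$ and one more unknown $\eta$. Write $X=y_2$, $x_j=y_{z_j}$ for $j\leq\nu$, and $r=y_{z_{\nu+1}}$. For an integer $L\geq2$ to be chosen below, impose the following conditions.
\begin{enumerate}
\item[(i)] $y_1=1$, and $y_{fg}=y_fy_g$ whenever $f,g,fg\in\PP_N$.
\item[(ii)] For each test matrix $P$, the matrix with diagonal entries $y_{P_{ii}}$ and off-diagonal entries $\eta\,y_{P_{ij}}$ is positive definite. In particular $X>0$.
\item[(iii)] $|y_f|<X^c$ for all $f$, $\ |Xx_j^{2b}|<1$ for all $j$, $\ |\eta|<1$, and $X^2r>1$.
\item[(iv)] $0<r<1$ and $1-\eta<(1-r)^L$.
\end{enumerate}
Each inequality in (iii) says that a matrix $\left(\begin{smallmatrix}u&v\\v&u\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}u&1\\1&1\end{smallmatrix}\right)$ with monomial entries is positive definite. For (iv), consider the lattice of subsets of $[L]$, with $\varphi([L])=\eta$ and $\varphi(J)=r^{L-|J|}$ for $J\neq[L]$. M\"obius inversion gives
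\[
\mu(J)=r^{L-|J|}(1-r)^{|J|}\quad(J\neq[L]),\qquad\mu([L])=(1-r)^L-(1-\eta).
\]
By (\ref{eq:lattice}), the matrix $(\varphi(J\cap J'))$ is positive definite exactly when (iv) holds. With $M$ the direct sum of all these matrices, (i)--(iv) is a Schur system.

\medskip\noindent\emph{Every point of $S$ lifts to a solution.}
Let $x\in S$. As $S$ is open, $(x,r)\in Z$ for some $r<1$. Take $\omega\in V$ above this point and put $y_f=f(\omega)$, so that $X=2$. Choose $\eta\in[1/2,1)$ so close to $1$ that (iv) holds. Conditions (i) and (iii) are immediate. The matrix in (ii) is $\eta P(\omega)+(1-\eta)\diag P(\omega)$, which is positive definite. The solutions obtained in this way form a tame set, because $V$ is compact and $r,\eta\geq1/2$.

\medskip\noindent\emph{Every solution projects into $S$.}
Let $C$ be the set of pairs $(y,\eta)$ that satisfy (i), satisfy (ii) with ``semidefinite'' in place of ``definite'', and have
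\[
0\leq X\leq2^K,\qquad|y_f|\leq X^c\ \text{ for all }f,\qquad|\eta|\leq1,\qquad x\notin S.
\]
This set is compact and semialgebraic, and it does not depend on $L$. At a point of $C$ with $\eta=1$ the map $f\mapsto y_f$ is a preserver. Proposition~\ref{prop:pres} and (\ref{eq:key}) then give $r=1$. By Lemma~\ref{lem:rag}(c) there are $L_0$ and $\kappa$ with
\[
|1-r|^{L_0}\leq\kappa(1-\eta)\quad\text{on }C.
\]
Choose $L\geq\max\{2,L_0\}$ with $\kappa(1-4^{-K})^{L-L_0}\leq1$.

Now let $(y,\eta)$ satisfy (i)--(iv). If $X>2^K$, then $x_j^{2b}<2^{-K}\leq\varepsilon^{2b}$ for all $j$, so $x\in S$. If $X\leq2^K$, then $r>4^{-K}$ by (iii). In this case $x\notin S$ would give $(y,\eta)\in C$ and
\[
(1-r)^{L_0}\leq\kappa(1-\eta)<\kappa(1-r)^L\leq(1-r)^{L_0},
\]
which is impossible. So $x\in S$ in both cases. \qed

\subsection{Proof of Proposition \ref{prop:compile}}

Let $M$ have size $s$. After adding unknowns, we may assume that each non-zero entry of $M$ is an unknown and that each equation has one of the forms
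\begin{equation}\label{eq:normal}
y_\alpha=1,\qquad y_\alpha=y_\beta,\qquad y_\alpha y_\beta=y_\gamma,\qquad y_\alpha+y_\beta=y_\gamma\quad(\alpha\neq\beta).
\end{equation}
The last form is not needed in case (b). We also add unknowns $w_i,w_i'$ with $M_{ii}=w_i^2$ and $w_iw_i'=1$, so that the equations force $M_{ii}>0$. All new unknowns are bounded on a tame set.

The model has \emph{core} variables $1,\dots,s$, of which the first $n$ are the variables of interest. It also has two \emph{hubs} $c$ and $d$, variables called \emph{rows} and \emph{columns}, and the variables of the switches. The hub $c$ also counts as a column.

\medskip\noindent\emph{The table.}
Impose $c\ind d\mid p$ for every row $p$, and suppose for now that $\sigma_{cd}\neq0$. Then $\sigma_{pc}\neq0$. For a row $p$ and a column $e$ we call $x_{pe}=\sigma_{pe}/\sigma_{pc}$ a \emph{cell}. Thus $x_{pc}=1$. To \emph{link} two rows $p,q$ over a set of columns means to impose $p\ind q\mid e$ for every $e$ in that set. This forces the products $x_{pe}x_{qe}$ over that set to have the common value $\sigma_{pq}/(\sigma_{pc}\sigma_{qc})$. No pair of rows will be linked twice.

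At least three of the rows are \emph{unit rows}, and any two unit rows are linked over all columns. Then $x_{pe}x_{qe}=1$ for distinct unit rows $p,q$. So in each column the cells of the unit rows are all $1$ or all $-1$. Changing the signs of some columns other than $c$, we may assume that they are all $1$. We can now impose the following relations on the other rows.
\begin{enumerate}
\item[(T1)] $x_{pe}=x_{pf}$. Link $p$ to a new unit row over $\{e,f\}$.
\item[(T2)] $x_{pe}x_{qf}=x_{p\bar e}x_{q\bar f}$, for distinct rows $p,q$ that are not yet linked. Create columns $g,\bar g$. Use (T1) to impose $x_{pg}=x_{pe}$, $x_{qg}=x_{qf}$, $x_{p\bar g}=x_{p\bar e}$ and $x_{q\bar g}=x_{q\bar f}$. Then link $p,q$ over $\{g,\bar g\}$.
\item[(T3)] $x_{pe}=x_{qf}$, for distinct rows $p,q$, without linking them. Create a row $r$ and a column $g$. Use (T2) to impose $x_{pe}x_{rc}=x_{pc}x_{rg}$ and $x_{rg}x_{qc}=x_{rc}x_{qf}$.
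\item[(T4)] $x_{pe}+x_{pf}=x_{pg}$, for distinct columns $e,f$. Create a unit row $q$ and impose $e\ind f$, $\ p\ind q\mid\{e,f\}$ and $p\ind q\mid g$. We regard this as a link of $p,q$ with common value $x_{pg}$.
\end{enumerate}
Only (T4) uses a statement of order two.

Create a row $o$ and a column for each unknown, and read $y_\alpha=x_{o\alpha}$. The first two forms in (\ref{eq:normal}) are instances of (T1), and the last is an instance of (T4). For a product, copy $y_\beta$ into a cell $x_{qf}$ of a new row and a new column by (T3), and impose $x_{o\alpha}x_{qf}=x_{o\gamma}x_{qc}$ by (T2).

For each $i\in[s]$ create a row $i'$ and a column $i''$. If $M_{ij}$ is an unknown, copy it into the cell $x_{i'j''}$ by (T3). If $M_{ij}=0$, impose $i'\ind j''$. Thus, when $\sigma_{cd}\neq0$, the vector $y$ satisfies the equations and $x_{i'j''}=M_{ij}(y)$. Conversely, each solution $y$ gives consistent values to all cells used above, namely $0$, $1$ or a coordinate of $y$. We give the remaining cells the value zero.

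\medskip\noindent\emph{The core.}
Impose $i'\ind j\mid i$ for distinct $i,j\in[s]$, and $i'\ind j''\mid j$ for all $i,j\in[s]$. When $\sigma_{cd}\neq0$ this gives
\[
M_{ij}(y)=a_i\sigma_{ij}b_j,\qquad\text{where }a_i=\sigma_{i'i}/\sigma_{i'c}\text{ and }b_j=\sigma_{jj''}.
\]
Here $a_ib_i=M_{ii}>0$. Since $M$ is symmetric, $a_ib_j=a_jb_i$ whenever $\sigma_{ij}\neq0$. It follows that
\begin{equation}\label{eq:core}
M(y)=D\,\Sigma_{[s],[s]}\,D,\qquad D=\diag\bigl(\sgn(a_i)\sqrt{M_{ii}}\bigr).
\end{equation}

\medskip\noindent\emph{The switches.}
For each pair $i<j\leq n$ we use new variables to produce a pair $(a,b)$ such that $\sigma_{ij}\neq0$ implies $\sigma_{ab}\neq0$.

In case (a), introduce $k,g$, impose $i\ind g$ and $i\ind j\mid\{k,g\}$, and put $(a,b)=(i,k)$. If $\sigma_{ik}=0$, then $Y_i$ is uncorrelated with $(Y_k,Y_g)$, so $\sigma_{ij}=0$.

In case (b), start from $(a,b)=(i,j)$ and repeat the following step $\ell$ times, with $\ell$ chosen below. Introduce $k,g$, impose
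\begin{equation}\label{eq:step}
a\ind b\mid k,\qquad a\ind k\mid g,\qquad b\ind g\mid a,
\end{equation}
and replace $(a,b)$ by $(b,g)$. If $\sigma_{ab}\neq0$, these statements give in turn $\sigma_{ak}\neq0$, $\sigma_{ag}\neq0$ and $\sigma_{bg}\neq0$.

In both cases, connect the final pair $(a,b)$ to the hubs by two new variables $u,v$ and the statements
\begin{equation}\label{eq:connect}
a\ind b\mid u,\qquad a\ind b\mid v,\qquad u\ind v\mid a,\qquad u\ind v\mid c,\qquad u\ind c\mid d.
\end{equation}
If $\sigma_{ab}\neq0$, then $\sigma_{au}$, $\sigma_{av}$, $\sigma_{uv}$, $\sigma_{uc}$ and $\sigma_{cd}$ are non-zero in turn. This completes the list of statements.

\medskip\noindent\emph{Every admissible matrix lies in $S$.}
Let $\Sigma$ belong to the model, with $\Sigma_{[n],[n]}\neq I$. By the switches, $\sigma_{cd}\neq0$. The table then yields a vector $y$ that satisfies the equations. By (\ref{eq:core}), $M(y)$ is positive definite and $\Sigma_{[n],[n]}$ is a sign change of $R(y)$.

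\medskip\noindent\emph{Every matrix in $S$ is admissible.}
By Proposition~\ref{prop:nec} it suffices to treat $R(y)$, with $y\in\Y$ in case (a) and $y\in\Y_0$ in case (b). Call the hubs, the rows, the columns and the variables $u,v$ \emph{outer}, and all other variables \emph{inner}. The number of outer variables does not depend on $\ell$. Let $\tau\in(0,1)$ be small.

Give the core the correlation matrix of $M(y)$. We claim that the inner variables of each switch can be added so that the final pair has $|\sigma_{ab}|\leq\tau^6$. If $\sigma_{ij}=0$, take them independent of each other and of everything else. Otherwise we specify a non-singular joint law for the two new variables and the current pair. Such a law is realized by regressing the new variables on that pair and using fresh residuals, which keeps the whole vector non-singular.

In case (a), take a standard Gaussian $W$ such that $Y_i,W,Y_j$ is a Markov chain with consecutive correlations $|\sigma_{ij}|^{1/2}$ and $\sgn(\sigma_{ij})|\sigma_{ij}|^{1/2}$. Let $Y_g$ be independent of these three, and put $Y_k=\lambda W+\sqrt{1-\lambda^2}\,Y_g$ with $\lambda=\tau^6$. Both statements hold, and $|\sigma_{ik}|\leq\tau^6$.

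In case (b), write $Y_b=\sigma_{ab}(Y_a+\xi_b)$, where $\xi_b$ is independent of $Y_a$ and has variance $\Theta=\sigma_{ab}^{-2}-1>0$. Let $Y_k$ and $Y_g$ be the standardizations of $Y_a+\xi_k$ and $Y_a+\xi_g$, where $(\xi_b,\xi_k,\xi_g)$ is independent of $Y_a$ with the positive definite covariance matrix
\[
\frac{\Theta}{16}\begin{pmatrix}16&4&0\\4&4&1\\0&1&1\end{pmatrix}.
\]
The three statements (\ref{eq:step}) amount to $\operatorname{Cov}(\xi_b,\xi_k)=\operatorname{Var}\xi_k$, $\operatorname{Cov}(\xi_k,\xi_g)=\operatorname{Var}\xi_g$ and $\operatorname{Cov}(\xi_b,\xi_g)=0$, so they hold. Also $\sigma_{bg}^{-2}=(1+\Theta)(1+\Theta/16)$. Each step therefore multiplies $\Theta$ by at least $17/16$. Since $\sup_{R\in S}\|R\|<1$, a number $\ell$ of steps depending only on $S$ and $\tau$ gives $|\sigma_{ab}|\leq\tau^6$. This proves the claim.

For each switch write $\sigma_{ab}=\pm t^2$ with $0\leq t\leq\tau^3$. Prescribe the following correlations among the outer variables, for all rows $p$, columns $e$ and switches:
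\[
\sigma_{pe}=\tau x_{pe},\quad\sigma_{pd}=\tau,\quad\sigma_{cd}=\tau^2,\quad
\sigma_{uv}=t^2,\quad\sigma_{uc}=\sigma_{vc}=t,\quad\sigma_{ud}=t/\tau^2 .
\]
For linked rows, let $\sigma_{pq}$ be $\tau^2$ times the common value of the link. Let all other correlations among outer variables be zero. The resulting matrix is $\Gamma=I+O(\tau)$. Prescribe the regressions of the outer variables on the inner ones as
\[
\widehat Y_{i'}=\widehat Y_{i''}=\sqrt{\tau M_{ii}}\,Y_i,\qquad
\widehat Y_u=\widehat Y_v=\frac{t\,(Y_a\pm Y_b)}{1+t^2},
\]
and as zero for the other outer variables. Then $\Gamma-\operatorname{Cov}(\widehat Y)=I+O(\tau)$ is positive definite for small $\tau$. In case (b) this bound is uniform on $\Y_0$ and independent of $\ell$, so we fix $\tau$ first and $\ell$ afterwards. In case (a), $\tau$ may depend on $y$.

Adding to $\widehat Y$ an independent Gaussian residual with this covariance matrix gives a non-singular vector with unit variances. The statements of the table hold by the choice of $\Gamma$. Those in (\ref{eq:connect}) hold because, in addition, $\sigma_{au}=\sigma_{av}=t$ and $\sigma_{bu}=\sigma_{bv}=\pm t$. Those of the core hold because $\sigma_{i'j}=\sqrt{\tau M_{ii}}\,\sigma_{ij}$ and $\sigma_{i'j}\sigma_{jj''}=\tau M_{ij}=\sigma_{i'j''}$. So $R(y)$ is admissible. \qed

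\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:two}}

In both theorems, necessity is Proposition~\ref{prop:nec}.

For sufficiency in Theorem~\ref{thm:main}, apply Theorem~\ref{thm:converse} with $\nu=n(n-1)/2$. Add to $M$, as a leading diagonal block, the matrix with unit diagonal whose off-diagonal entries are the projected coordinates. This does not change the solutions, because $S\subseteq\C_n$. The set $S$ is sign-invariant, and it contains $I$ by the first line of the proof of Theorem~\ref{thm:converse}. Now apply Proposition~\ref{prop:compile}(b).

For sufficiency in Theorem~\ref{thm:two}, write $S$ as a finite union of sets given by equations and strict inequalities over $\Z$. Replace each inequality $g>0$ by $w^2g=1$ with a new variable $w$. Express intersections by sums of squares and unions by products. Then $S$ is the projection of the zero set of one integer polynomial. Move its negative terms to the other side, add $1$ to both sides, and name all intermediate sums and products. This gives equations of the forms (\ref{eq:normal}). Apply Proposition~\ref{prop:compile}(a), with $M$ the matrix with unit diagonal formed from the projected coordinates. \qed

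\subsection{Proof of Theorem \ref{thm:oneway}}

Part (c) and the last sentence are Theorem~\ref{thm:two} for $n=2$. A model of order zero either imposes $1\ind2$ or contains every correlation matrix whose only non-zero correlation is $\sigma_{12}$. This proves (a).

For necessity in (b), let $S\neq\{0\}$ be the admissible set of a model of order one. It is closed under multiplication by (\ref{eq:law}). If $\Sigma$ lies in the model, then $(\sgn(\sigma_{ij})|\sigma_{ij}|^t)$ satisfies the same equations and is positive definite for $t$ near $1$. So $S\setminus\{0\}$ is open and contains an interval $(a,b)$ with $0<a<b$. For large $k$ the intervals $(a^k,b^k)$ and $(a^{k+1},b^{k+1})$ overlap. Hence $S$ contains a neighbourhood of $0$ and is open.

For sufficiency, the set $\{0\}$ is covered by (a). Let $S$ be open and closed under multiplication. If $\sup S=1$, then $S$, being semialgebraic, contains an interval $(a,1)$. So $S=(-1,1)$ and (a) applies again. Otherwise we check (\ref{eq:law}) and apply Theorem~\ref{thm:main}. Let $x\in\overline S$ and $s\in S$. If $x=0$, then $xs=0\in S$. If $x\neq0$, choose a non-zero $x'\in S$ so close to $x$ that $sx/x'\in S$. Then $xs=x'\cdot(sx/x')\in S$. \qed

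\subsection{Proof of Corollaries \ref{cor:complete} and \ref{cor:hard}}

In Corollary~\ref{cor:complete}, (b) implies (a) by Proposition~\ref{prop:nec}. Suppose that (b) fails. We may assume that $\mathcal K$ is sign-invariant. Let $\mathcal K_k\subseteq\C_n$ be the compact set of products of $k$ members of $\mathcal K$, so that $R\notin\mathcal K_k$ for all $k\geq1$. Choose $\theta<1$ with $\|\cdot\|<\theta$ on $\mathcal K$, a positive rational $\varepsilon<\min\{\|R\|,1/n\}$, and $K$ with $\theta^K<\varepsilon$.

Choose in succession sign-invariant finite unions $U_1,\dots,U_K$ of open rational boxes such that $U_1\supseteq\mathcal K$ and $U_k\supseteq\overline{U_i}\circ\overline{U_j}$ whenever $i+j=k$. If these covers are tight enough, continuity of the product puts each $\overline{U_k}$ in any prescribed neighbourhood of $\mathcal K_k$. So we may assume that $\overline{U_k}\subseteq\C_n$, that $R\notin U_k$, and that $\|\cdot\|<\theta^k$ on $\overline{U_k}$. Put
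\[
S=U_1\cup\dots\cup U_K\cup\{R'\in\C_n:\|R'\|<\varepsilon\}.
\]
A product of an element of $\overline S$ and an element of $S$ lies in some $U_{i+j}$ or has norm less than $\varepsilon$. By Theorem~\ref{thm:main}, $S$ is the admissible set of a model of order one. It contains $\mathcal K$ but not $R$, so (a) fails.

The problem in Corollary~\ref{cor:hard} belongs to the existential theory of the reals. Indeed, the statements are equations of degree at most three, and a Cholesky factor certifies positive definiteness. Conversely, solvability of integer polynomial equations of bounded degree is complete for this theory \citep{Schaefer2017}, and such equations can be brought into the forms (\ref{eq:normal}) in polynomial time. Given such a system, add an unknown $\rho$ and equations forcing $\rho=1/2$, and let $M=\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$. The model of Proposition~\ref{prop:compile}(a) is built in polynomial time. Its admissible set is $\{0,\pm1/2\}$ if the system is solvable and $\{0\}$ otherwise. \qed

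\end{document}
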